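# The Exact Minimax Accuracy of Extracting a Signal with Temporal Structure from Many Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how well a source with known spectrum $f$ can be extracted from $N$ samples of an unknown invertible mixture of $n$ independent sources, when $n/N\to c$. The sources are linear processes with sub-Gaussian innovations and spectra bounded above and below. The interfering spectra are unknown and may all differ, within a compact convex class that excludes $f$. We give an explicit formula for the limiting minimax expected squared correlation between output and source, and a sharp threshold in $c$ beyond which it is zero. The upper bound holds for every algorithm. It is approached to any fixed precision, in polynomial time, by running the iteration of Wan, Yang and Yan with finitely many filters and choosing among the outputs by a randomized validation rule.**

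## I. Introduction

Blind source extraction recovers one signal of interest from a mixture by using prior information about it. Temporal structure is a common form of such information [2, 3]. Wan, Yang and Yan [1] gave a normalization-free iteration and proved that it converges to the source with the largest autocorrelation at a given delay.

Their motivation is an array with hundreds of sensors, but their analysis uses exact expectations. With many sensors and a finite record, the interfering sources can be combined to imitate the desired temporal structure. The iteration may then converge to an output unrelated to the source. We ask how many samples per sensor extraction requires, and what accuracy they allow.

For fixed $n$ and $N\to\infty$, second-order methods and their Cramér–Rao bounds are well understood [4, 5, 6]. When dimension and sample size are proportional, phase transitions are known for spiked covariances [7] and canonical correlations [8]. Recovery of a non-Gaussian vector planted in a random subspace is studied in [9]. Closest to our work are the optimal spectral methods for correlated designs [10], for noise with product covariance [11], and for a known block variance profile [12]. In particular, the moment ratio in our threshold also occurs in [10]. Sample splitting is used against heteroscedastic additive noise in [13]. To our knowledge, no earlier exact result in this regime covers an unknown mixing matrix together with unknown and distinct interfering spectra.

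Let $\langle\cdot\rangle$ denote the average over frequency, let $\mathcal C$ be the class of interfering spectra, and put

$$\Gamma(q)=\min_{g\in\mathcal C}\left\{1-\frac{\langle f/g\rangle\langle f/h\rangle}{\langle f^2/(gh)\rangle}\right\},\qquad h=qf+(1-q)g .$$

Under the assumptions of Section II, we prove that the best expected squared correlation that can be guaranteed tends to the solution $q$ of $\Gamma(q)=c$. If $c\ge\Gamma(0)$, it tends to zero. The least favourable interference is Gaussian with one common spectrum. Consequently, not knowing the $n-1$ interfering spectra costs nothing in the worst case, and nonlinear autocorrelations cannot improve the worst case.

Section II gives the model and the algorithm. Section III proves its accuracy and its optimality. Section IV evaluates the formula in examples, and Section V concludes.

## II. The Algorithm

We observe

$$v(k)=As(k),\qquad s_j(k)=\sum_{l\ge0}H_j(l)\,\xi_j(k-l),\qquad k=1,\dots,N, \tag{1}$$

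where $A$ is an arbitrary invertible $n\times n$ matrix and $n/N\to c\in(0,\infty)$. The desired source is $s_1$. Fix $B\ge3$ and assume the following.

1) The $\xi_j(k)$ are independent, with mean 0, variance 1 and $E\exp(\xi_j(k)^2/B)\le2$.

2) The filters $H_j$ belong to a fixed compact set $\mathcal H\subset\ell^1$. The spectrum $|\sum_lH(l)e^{-il\omega}|^2$ of each $H\in\mathcal H$ has mean 1 and values in $[1/B,B]$.

3) The spectrum of $s_1$ is $f$. The other spectra belong to a convex set $\mathcal C$, compact in the uniform norm, with $f\notin\mathcal C$. Each member of $\mathcal C$ is the spectrum of a filter in $\mathcal H$.

A *configuration* is an admissible choice of $A$, the filters and the innovation laws. An *algorithm* is any possibly randomized map from the data to a weight vector $w\ne0$. Its accuracy is

$$Q(w)=z_1^2/\|z\|^2,\qquad z=A^Tw, \tag{2}$$

which is the squared correlation between $w^Tv$ and $s_1$ on new data.

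Our algorithm has parameters $\varepsilon\in(0,1)$ and $L\in\mathbb N$. The first $\lfloor(1-\varepsilon)N\rfloor$ samples form the training block. The next $L$ are discarded, and the rest form the validation block.

Divide $[0,\pi]$ into $L$ equal bands. For either block, let $E_\ell$ consist of the real combinations of Fourier vectors with $|\omega|$ in band $\ell$ whose first $L$ coordinates vanish. The *band power* of a record $y$ is the function $\ell\mapsto\|P_{E_\ell}y\|^2/\dim E_\ell$. For band functions, $\langle\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ use probability weights proportional to the training dimensions. In such expressions $f$ is replaced by its band means.

*Step 1.* Project the training records onto $\bigoplus_\ell E_\ell$, of dimension $M$, using an orthonormal basis of each $E_\ell$. Whiten the resulting $M\times n$ matrix $X$, so that $X^TX=MI$. For each band function $K\in\{0,1/L,\dots,1\}^L$, viewed as a diagonal matrix, put $C_K=X^TKX/M$. From a uniformly random unit vector, perform $\lceil\log^2n\rceil$ steps of

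$$w\leftarrow w+\tfrac14(1-\|w\|^2)w+\tfrac14C_Kw. \tag{3}$$

Let $w_K$ be the result in sensor coordinates. This is the iteration of [1], with the weight $\cos\tau\omega$ of a single delay replaced by $K$.

*Step 2.* Scale $w_K$ so that the validation band power of its output has mean 1. Let $e_K$ be its training band power. Let $\hat h_K$ be its validation band power, clipped to $[1/B,B]$.

*Step 3.* For a probability vector $\lambda=(\lambda_K)$, put $e_\lambda=\sum\lambda_Ke_K$ and $\hat h_\lambda=\sum\lambda_K\hat h_K$. Minimize

$$\Delta(\lambda)=\min_{\kappa}\Big\|\sqrt{e_\lambda}-\kappa f\big/\sqrt{\hat h_\lambda}\Big\|_2 \tag{4}$$

over a fixed $1/L$-net of the simplex in the $\ell^1$ norm. Output $w_K$ with probability $\lambda_K$.

Thus the *geometric mean* of the training and validation spectra is required to be nearly proportional to $f$. The algorithm does not use $\mathcal C$. For fixed $L$ it takes $O(N^3)$ operations. If a step is undefined, any output may be returned.

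## III. Algorithm Analysis

Consider first Gaussian sources with $n=N$. The outputs $(w^Tv(k))_{k\le N}$ then fill $\mathbb R^N$, so every sample spectrum can be produced, whatever the source spectra are. For $n<N$ we must find which spectra can be produced, and what they reveal about $Q$.

Below, "whp" means with probability tending to 1 as $N\to\infty$, along any sequence of configurations. Random $o(1)$ terms tend to zero in probability. The symbol $\delta_L$ denotes numbers, varying between occurrences, that tend to 0 as $L\to\infty$ with $\varepsilon$ fixed. They do not depend on $N$ or on the configuration.

### A. Attainable sets

*Definition 1:* For $q\in[0,1]$ and $h=qf+(1-q)g$, let

$$\Gamma(q,g)=1-\frac{\langle f/g\rangle\langle f/h\rangle}{\langle f^2/(gh)\rangle},\qquad \Gamma(q)=\min_{g\in\mathcal C}\Gamma(q,g). \tag{5}$$

*Lemma 1:* Let $f,g$ be bounded above and below by positive constants, on any probability space. Then

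$$\min_\kappa\left\langle\frac{(h-\kappa f)^2}{gh}\right\rangle=(1-q)\Gamma(q,g). \tag{6}$$

If $f/g$ is not constant, then $\Gamma(\cdot,g)$ decreases strictly to $\Gamma(1,g)=0$.

*Proof:* The minimum equals $\langle h/g\rangle-\langle f/g\rangle^2/\langle f^2/(gh)\rangle$. Substituting

$$\langle h/g\rangle=q\langle f/g\rangle+1-q,\qquad \langle f/g\rangle=q\langle f^2/(gh)\rangle+(1-q)\langle f/h\rangle$$

gives (6). Next, $\langle f^2/(gh)\rangle/\langle f/h\rangle$ is the mean of $r=f/g$ under the weight $r/(1-q+qr)$. Increasing $q$ multiplies this weight by a strictly decreasing function of $r$, which strictly lowers the mean. ∎

Hence $\Gamma$ is continuous and strictly decreasing, and

$$c_*=\Gamma(0)=\min_{g\in\mathcal C}\left\{1-\frac{\langle f/g\rangle^2}{\langle (f/g)^2\rangle}\right\}\in(0,1).$$

Define $q_*(c)=\Gamma^{-1}(c)$ for $c<c_*$, and $q_*(c)=0$ otherwise.

*Definition 2:* Let $S$ be an $M\times n$ matrix whose rows are divided into bands, with submatrices $S_\ell$ of $M_\ell$ rows. Let its columns be divided into nonempty classes $0,1,\dots,m$, where class 0 is the first column alone. For a unit vector $z$, put

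$$e_z(\ell)=\|S_\ell z\|^2/M_\ell,\qquad p_i(z)=\sum_{j\in\text{class }i}z_j^2 .$$

The *attainable set* $\mathcal R(S)$ is the convex hull of the pairs $(e_z,p(z))$. Distances between pairs use the norm $\|e\|_1+\sum|p_i|$.

We call $S$ a *block model* if its entries are independent centred Gaussians, with variance $g_i(\ell)$ in class $i$ and band $\ell$. We write $f=g_0$, let $c_iM$ be the size of class $i$, and put

$$\bar c=\sum_{i\ge1}c_i,\qquad h_p=\sum_{i\ge0}p_ig_i .$$

Averages are taken over rows. We assume that the variances lie between positive constants, that $m$ is bounded, that there are $o(M)$ bands, and that $\bar c$ has a limit in $(0,1)$.

*Lemma 2:* Suppose $c/(1-\varepsilon)<1$, and let $S^{\rm tr}$ be the $M\times n$ matrix of projected training sources. There is a block model $S$, in which $g_0$ consists of the band means of $f$ and each other $g_i$ of the band means of a member of $\mathcal C$, with the following properties.

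1) Whp the Hausdorff distance between $\mathcal R(S^{\rm tr})$ and $\mathcal R(S)$ is at most $\delta_L$.

2) Let $z$ be a unit vector determined by the training block and independent randomness. Whp the validation band power of $z^Ts$ is within $\delta_L$ of $h_{p(z)}$ in $\|\cdot\|_1$.

*Proof:* We use the standard net bound: a matrix with $O(N)$ rows and $O(N)$ independent centred columns, each sub-Gaussian with constant $\delta$, has norm $O(\delta\sqrt N)$ whp. A perturbation of norm $\delta_L\sqrt N$ changes band powers by at most $\delta_L$ in $\|\cdot\|_1$, uniformly in $z$.

By compactness, each filter is within $\delta_L$ in $\ell^1$ of one of finitely many filters supported on $\{0,\dots,L\}$. Replace it by that filter, which is a perturbation of the above size. Group the interferers by their new filter, and define $g_i$ from one member of class $i$.

The modified validation block uses only innovations later than the training block, so it is independent of $z$. Given $z$, each of its band powers has variance $O(1/N)$ and mean within $\delta_L+o(1)$ of $h_{p(z)}$. This proves 2).

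To make the innovations Gaussian, we use the spectrum universality theorem of [14, Section 2.2.1]. Let $Z$ be a symmetric $d\times d$ matrix, equal to a constant plus independent centred summands of norm at most $R$. Put

$$\sigma^2=\|E(Z-EZ)^2\|,\qquad \sigma_*^2=\sup_{\|x\|=\|y\|=1}E|x^T(Z-EZ)y|^2 .$$

Under any coupling, with probability at least $1-de^{-t}$, the spectra of $Z$ and of the Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$. Here $C$ is universal.

Let $Y$ be the modified training matrix divided by $\sqrt M$. The support function of its attainable set has the form $\lambda_{\max}(Y^TKY+D)$, with $K$ and $D$ diagonal. Write $K=J|K|$, where $J$ has diagonal entries $\pm1$. The matrix

$$Z(x)=\begin{pmatrix}D-xI&Y^T|K|^{1/2}\\|K|^{1/2}Y&-J\end{pmatrix}$$

is congruent to $\operatorname{diag}(Y^TKY+D-xI,-J)$, through a matrix that whp has bounded norm and bounded inverse. Its least singular value is therefore comparable to $\min\{1,\operatorname{dist}(x,\operatorname{spec}(Y^TKY+D))\}$.

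Truncating the innovations at $\log N$ and restandardizing has a negligible effect. Then $R=O(N^{-1/2}\log N)$, $\sigma=O(1)$ and $\sigma_*=O(N^{-1/2})$. Apply the theorem with $t=2\log N$ on arbitrarily fine finite grids of $x$. It follows that Gaussian innovations change the support function by $o(1)$ in each direction. The attainable sets are bounded and lie in a space of fixed dimension, so they change by $o(1)$.

Finally, the Toeplitz covariance of a modified source differs from its circulant version only in entries having an index at most $L$. The two quadratic forms thus agree on $\bigoplus E_\ell$. There they are within $\delta_L$ of $\bigoplus g_i(\ell)I$, by equicontinuity of the spectra. Coupling the Gaussian columns through the square roots of these covariances proves 1). ∎

*Theorem 1:* In a block model, uniformly over $(e,p)\in\mathcal R(S)$ and positive probability vectors $(a_1,\dots,a_m)$,

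$$\left\langle\frac{(\sqrt e-\sqrt{h_p})^2}{\theta}\right\rangle\le\sum_{i\ge1}\frac{c_ip_i}{a_i}+o(1),\qquad \theta=\sum_{i\ge1}a_ig_i . \tag{7}$$

Moreover, whp $\langle e\rangle$ lies between positive constants that depend only on the variance bounds and $\lim\bar c$.

*Proof:* We first show that, uniformly in unit $z$ and band functions $b$, and with $p=p(z)$,

$$\langle b(\sqrt{e_z}-\sqrt{h_p})\rangle\le\sum_{i\ge1}\sqrt{c_ip_i\langle b^2g_i\rangle}+o(1)\|b\|_2 . \tag{8}$$

Fix $b$ with $\|b\|_2=1$, and put $\beta_\ell=b(\ell)\sqrt{M_\ell}/M$, so that $\sum\beta_\ell^2=1/M$. Write $S_\ell=G_\ell D_\ell$, with $G_\ell$ standard Gaussian and $D_\ell$ diagonal. Then $\|D_\ell z\|^2=h_p(\ell)$.

The quantity $\langle b\sqrt{e_z}\rangle$ is obtained from $\sum\beta_\ell y_\ell^TG_\ell D_\ell z$ by maximizing over the unit vectors $y_\ell$ with $\beta_\ell\ge0$ and minimizing over the others. With independent standard Gaussian scalars $\gamma_\ell$ and vectors $\zeta_\ell,\chi_\ell$, define

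$$\mathcal X=\sum_\ell\beta_\ell\big(y_\ell^TG_\ell D_\ell z+\gamma_\ell\|D_\ell z\|\big),\qquad 
\mathcal X'=\sum_\ell\beta_\ell\big(\|D_\ell z\|\,\zeta_\ell^Ty_\ell+\chi_\ell^TD_\ell z\big).$$

The covariance of $\mathcal X$ minus that of $\mathcal X'$ is

$$\sum_\ell\beta_\ell^2(1-y_\ell^Ty'_\ell)\big(\|D_\ell z\|\|D_\ell z'\|-z^TD_\ell^2z'\big).$$

This is nonnegative, and it vanishes when $z=z'$. Under these conditions Gordon's comparison theorem [15] gives

$$E\max\min(\mathcal X-\Psi)\le E\max\min(\mathcal X'-\Psi)$$

for every continuous deterministic $\Psi(z)$, with $z$ among the maximized variables.

Take $\Psi=\langle b\sqrt{h_p}\rangle+\sum_{i\ge1}\sqrt{c_ip_i\langle b^2g_i\rangle}$. After optimization over the $y_\ell$, the first part of $\mathcal X'$ is $\sum\beta_\ell\sqrt{h_p(\ell)}\|\zeta_\ell\|$. In the second part, the coefficients of the $z_j$ are independent, with variance $\langle b^2g_i\rangle/M$ in class $i$. The norm of a standard Gaussian $d$-vector is within $O(1)$ of $\sqrt d$ in mean square. By Cauchy–Schwarz within each class, the right side is therefore at most $o(1)$. The terms in $\gamma_\ell$ also contribute $o(1)$, since there are $o(M)$ bands.

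Thus $E\max_z(\langle b\sqrt{e_z}\rangle-\Psi)\le o(1)$, uniformly in $b$. This maximum is $O(M^{-1/2})$-Lipschitz in $(G_\ell)$, and whp $O(1)$-Lipschitz in $b$. Gaussian concentration and a net of $e^{o(M)}$ functions $b$ give (8).

Now take $b=(\sqrt{e_z}-\sqrt{h_p})/\theta$. The left side of (8) is $\langle b^2\theta\rangle$, and the sum on the right is at most $\frac12\sum c_ip_i/a_i+\frac12\langle b^2\theta\rangle$. This gives (7) at $(e_z,p(z))$. It extends to $\mathcal R(S)$ because $(\sqrt e-\sqrt h)^2$ is jointly convex.

The choice $b=-h_p^{-1/2}$ gives $\langle\sqrt{e_z/h_p}\rangle\ge1-\sqrt{\bar c}-o(1)$, which bounds $\langle e\rangle$ below. The upper bound follows from $\|S\|=O(\sqrt M)$. ∎

### B. Accuracy of the algorithm

Theorem 1 will show that a small value of (4) certifies accuracy. We must also show that the finite list of Step 1 can make (4) small. The next lemma identifies the required training spectrum.

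*Lemma 3:* In a block model, suppose that $\bar c<\Gamma(0,g)$ for every $g$ in the convex hull of $g_1,\dots,g_m$. Then there are positive probability vectors $a=(a_1,\dots,a_m)$ and $p^\circ=(p^\circ_0,\dots,p^\circ_m)$ with the following property. Put

$$\theta=\sum a_ig_i,\qquad h^\circ=h_{p^\circ},\qquad u=\kappa f/h^\circ,\qquad T=(1-u)/\theta,$$

where $\kappa$ is fixed by $\langle u\rangle=1-\bar c$. Then, for $i\ge1$,

$$\langle fT\rangle=0,\qquad a_i\langle g_iT\rangle=c_i,\qquad c_ip_i^\circ=a_i^2\langle g_ih^\circ T^2\rangle . \tag{9}$$

Also $\Gamma(p_0^\circ,g)\le\bar c$ for some $g$ in the hull.

*Proof:* For probability vectors $a,\pi\in\mathbb R^m$ and $q\in[0,1]$, put $g=\sum\pi_ig_i$ and $h=qf+(1-q)g$. Define $\theta,u,T$ as above, using $h$. Let

$$W_i=a_i^2\langle g_ihT^2\rangle/c_i,\qquad W=\sum W_i .$$

Since $\langle\theta T\rangle=\bar c$, we have $W>0$. Consider the continuous map

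$$a_i\mapsto a_i+t(c_i-a_i\langle g_iT\rangle),\qquad \pi_i\mapsto W_i/W,\qquad q\mapsto\operatorname{clip}_{[0,1]}(q-\langle fT\rangle).$$

The increments of $a$ sum to zero and $T$ is uniformly bounded. For small $t>0$ the map therefore preserves its compact convex domain, and Brouwer's theorem gives a fixed point.

At this point $a_i\langle g_iT\rangle=c_i$, so $a_i$, $\pi_i$ and $\langle gT\rangle$ are positive. Moreover,

$$W\langle gT\rangle=\sum_i\frac{W_ic_i}{a_i}=\langle hT(1-u)\rangle=(1-q)\langle gT\rangle+(q-\kappa)\langle fT\rangle. \tag{10}$$

Cauchy–Schwarz gives $\sum a_i^2g_i/\pi_i\ge\theta^2/g$. Hence, by (6),

$$\bar cW=\sum_i\frac{c_iW_i}{\pi_i}\ge\left\langle\frac{h(1-u)^2}{g}\right\rangle\ge(1-q)\Gamma(q,g). \tag{11}$$

If $q=0$, then (11) gives $W>1$ and (10) gives $\langle fT\rangle<0$, so $q$ is not fixed. If $q=1$, then $T=\bar c/\theta>0$, and again $q$ is not fixed. Thus $0<q<1$ and $\langle fT\rangle=0$. Now (10) gives $W=1-q$. Take $p^\circ=(q,W_1,\dots,W_m)$. The last assertion is (11). ∎

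Put $e^\circ=u^2h^\circ$ and $K^\circ=T/u$. By (9), $\langle K^\circ e^\circ\rangle=\kappa\langle fT\rangle=0$ and $\langle Th_p\rangle=\sum_{i\ge1}c_ip_i/a_i$. Expanding the squares therefore gives, for every $(e,p)$,

$$\langle K^\circ e\rangle=\left\langle\frac{(\sqrt e-u\sqrt{h_p})^2}{u\theta}\right\rangle+\left[\sum_{i\ge1}\frac{c_ip_i}{a_i}-\left\langle\frac{(\sqrt e-\sqrt{h_p})^2}{\theta}\right\rangle\right]. \tag{12}$$

On $\mathcal R(S)$ the bracket is at least $-o(1)$, by Theorem 1. The functions $u$ and $\theta$ lie between positive constants that do not depend on the number of bands.

The next lemma says that no hyperplane through the origin separates $e^\circ$ from the attainable spectra by a fixed margin. Its proof is a one-sided form of the usual leave-one-out calculation [16].

*Lemma 4:* In Lemma 3, suppose that $p_0^\circ$ stays bounded away from zero. If $K$ is a uniformly bounded deterministic band function with $\langle Ke^\circ\rangle=0$, then $\min_{\|z\|=1}\langle Ke_z\rangle\le o(1)$.

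*Proof:* Put $Y=S/\sqrt M$ and $\Phi=Y^TKY$, and fix $\eta>0$. We derive a contradiction on the event $\Phi\succeq\eta I$, outside a set of vanishing probability. We may assume $\|Y\|=O(1)$. Let

$$F(x)=\frac1{\max(x,\eta)},\qquad P=K-KY\Phi^{-1}Y^TK,\qquad \hat\theta=\frac1M\sum_j(\Phi^{-1})_{jj}\,g_{i(j)},$$

where $i(j)$ is the class of $j$. The function $\hat\theta$ lies between positive constants. We use the exponential concentration of Gaussian quadratic forms, simultaneously for all rows and columns.

Let $y_t^T$ be row $t$ of $Y$. Put $\Phi_t=\Phi-K_ty_ty_t^T$ and $\vartheta_t=y_t^TF(\Phi_t)y_t$. The matrix $\Phi_t$ is independent of $y_t$. Since $F$ is Lipschitz, $\|F(\Phi_t)-F(\Phi)\|_F=O(1)$. Hence $\vartheta_t=\hat\theta_t+o(1)$.

In the inequality

$$K_t^2y_t^T\Phi^{-1}y_t\ge2K_ty_t^Tx-x^T\Phi x,$$

take $x=(1-u_t)F(\Phi_t)y_t/\vartheta_t$. Since $\lambda F(\lambda)^2\le F(\lambda)$ for all real $\lambda$, we obtain

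$$P_{tt}\le K_tu_t^2+(1-u_t)^2/\hat\theta_t+o(1). \tag{13}$$

Next let $x_j$ be column $j$ of $Y$. Define $P_j$ like $P$, with this column deleted and with $F$ in place of the inverse. Then $P_j$ is independent of $x_j$. On our event the Schur complement formulas give

$$\frac1{(\Phi^{-1})_{jj}}=x_j^TP_jx_j\ge\eta,\qquad P=P_j-\frac{P_jx_jx_j^TP_j}{x_j^TP_jx_j}.$$

Thus $P-P_j$ has rank one and bounded norm. With $d_i=M^{-1}\sum_tg_i(t)P_{tt}$, it follows that $1/(\Phi^{-1})_{jj}=d_{i(j)}+o(1)$. Therefore

$$d_i\ge\eta-o(1),\qquad \hat\theta=\sum_{i\ge1}c_ig_i/d_i+o(1).$$

By Cauchy–Schwarz, $\theta^2/\hat\theta\le\sum_{i\ge1}a_i^2d_ig_i/c_i+o(1)$. Multiply (13) by $h^\circ$, average, and use (9):

$$\sum_{i\ge0}p_i^\circ d_i\le\langle Ke^\circ\rangle+\langle h^\circ T^2\theta^2/\hat\theta\rangle+o(1)\le\sum_{i\ge1}p_i^\circ d_i+o(1).$$

Hence $p_0^\circ\eta\le o(1)$, a contradiction. ∎

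*Theorem 2:* Assume 1)–3) of Section II. For every $\gamma>0$ there are $\varepsilon$ and $L$ for which the algorithm satisfies

$$\liminf_{N\to\infty}\ \inf_{\text{configurations}}E\,Q(w)\ge q_*(c)-\gamma .$$

*Proof:* We may assume $c<c_*$. Choose $\varepsilon$ so that $c'=c/(1-\varepsilon)<c_*$ and $q_*(c')>q_*(c)-\gamma/2$. Take the block model of Lemma 2, for which $\bar c\to c'$.

Since $\mathcal C$ is convex, each $g$ in the hull of $g_1,\dots,g_m$ consists of the band means of a member of $\mathcal C$. Hence, in the block model,

$$\Gamma(q,g)\ge\Gamma(q)-\delta_L\qquad(0\le q\le1). \tag{14}$$

For large $L$, Lemma 3 thus applies and gives $p_0^\circ\ge q_*(c')/2$. The following statements hold whp.

*The iteration.* We have $0\preceq C_K\preceq I$. If $\|w\|^2\le2$, then (3) multiplies each eigencomponent by a number in $[3/4,3/2]$, and the new norm is at most $(3/2-\|w\|^2/4)\|w\|\le\sqrt2$. As in [1], this ball is invariant.

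A component whose eigenvalue is at least $\eta$ below the largest shrinks, relative to the top component, by a factor at most $1-\eta/6$ per step. Initially the top component has modulus at least $1/n$. So

$$\langle Ke_K\rangle/\langle e_K\rangle\ge\lambda_{\max}(C_K)-o(1).$$

By Lemma 2, the scaling in Step 2 gives $|\|A^Tw_K\|-1|\le\delta_L$. For every $\lambda$ there is consequently a point $(e,p)\in\mathcal R(S)$ with

$$\|e_\lambda-e\|_1+\|\hat h_\lambda-h_p\|_2+\Big|\sum_K\lambda_KQ(w_K)-p_0\Big|\le\delta_L . \tag{15}$$

*Some mixture has small $\Delta$.* For each $K$ in Step 1, apply Lemma 4 to $\langle Ke^\circ\rangle/\langle e^\circ\rangle-K$. Transfer the conclusion to the data by Lemma 2, and use the lower bound on $\langle e\rangle$ in Theorem 1. This gives

$$\frac{\langle Ke_K\rangle}{\langle e_K\rangle}\ge\frac{\langle Ke^\circ\rangle}{\langle e^\circ\rangle}-\delta_L .$$

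These $K$ form a $1/L$-net of $[0,1]^L$, and the normalized spectra all have mean 1. By duality between $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the function $e^\circ/\langle e^\circ\rangle$ is within $\delta_L$ of the convex hull of the $e_K/\langle e_K\rangle$. After reweighting, some $\lambda$ satisfies

$$\|e_\lambda-\nu e^\circ\|_1\le\delta_L,$$

where $\nu$ lies between positive constants independent of $L$.

For the corresponding point in (15), we have $\langle K^\circ e\rangle\le\delta_L$. By (12), $\|\sqrt e-u\sqrt{h_p}\|_2\le\delta_L$. Since also $\|\sqrt e-u\sqrt{\nu h^\circ}\|_2\le\delta_L$, it follows that $\|h_p-\nu h^\circ\|_2\le\delta_L$. But

$$u\sqrt{\nu h^\circ}=\nu\kappa f/\sqrt{\nu h^\circ}.$$

Hence $\Delta(\lambda)\le\delta_L$. A bound of the same form holds at the nearest point of the net, and so at the point chosen in Step 3.

*Small $\Delta$ implies accuracy.* Let $(e,p)$ correspond in (15) to the chosen $\lambda$. Suppose $p_0<1$, and put $g=\sum_{i\ge1}p_ig_i/(1-p_0)$. Letting $a_i\to p_i/(1-p_0)$ in (7) gives

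$$\big\langle(\sqrt e-\sqrt{h_p})^2/g\big\rangle\le c'(1-p_0)+o(1).$$

On the other hand, $\sqrt e$ is within $\delta_L$ in $\|\cdot\|_2$ of a multiple of $f/\sqrt{h_p}$. By (6) and (14), the left side is at least $(1-p_0)\Gamma(p_0)-\delta_L$. Thus

$$(1-p_0)(\Gamma(p_0)-c')\le\delta_L .$$

Strict monotonicity of $\Gamma$ gives $p_0\ge q_*(c')-\delta_L$, which also holds if $p_0=1$. The conditional mean accuracy of the output is $\sum\lambda_KQ(w_K)$, so (15) completes the proof for large $L$. ∎

### C. Optimality among all algorithms

We will reduce the upper bound to the following model.

*Definition 3:* In the *white model*, $S$ is an $M\times n$ matrix of independent centred Gaussians. Its first column $s$ has covariance $\Sigma=\operatorname{diag}(r_t)$, and all other variances are 1. The $r_t$ lie between positive constants, have mean 1, and have a nondegenerate limiting distribution. They equal 1 on the last $\lfloor\varepsilon M\rfloor$ rows, and $\Pi$ is the projection onto those rows. For a given $q\in(0,1)$,

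$$\lim\frac nM=\lim\left(1-\frac{\langle r/h\rangle}{\langle r^2/h\rangle}\right),\qquad h=qr+1-q. \tag{16}$$

Let $V$ be the column space of $S$. Let $y_1,\dots,y_n$ be orthonormal eigenvectors of the compression of $\Sigma^{-1}$ to $V$, with eigenvalues $\mu_1\le\dots\le\mu_n$. Put $\phi=s/\|s\|$ and $\phi_k=y_k^T\phi$.

*Lemma 5:* In the white model, whp $\mu_2-\mu_1$ and $\phi_1^2$ exceed a positive constant, and

$$\phi_1^2\,\|\Pi y_1\|^2=\varepsilon q+o(1).$$

*Proof:* Keep the last rows as one band. Divide the others into $O(\sqrt M)$ bands on which $r$ varies by $o(1)$. Replacing $r$ by its band means changes $S/\sqrt M$ and $\Sigma^{-1}$ by $o(1)$ in norm. We may thus use the block model results with $f=r$, $m=1$ and $\theta=g_1=1$. The hypothesis of Lemma 3 holds by (16) and Lemma 1.

The first equation of (9) says that $\kappa=1/\langle r^2/h^\circ\rangle$. Together with $\langle u\rangle=1-\bar c$, this gives $\Gamma(p_0^\circ,1)=\bar c$, so $p_0^\circ\to q$. Also $\langle e^\circ\rangle=\kappa$, and $e^\circ=\kappa^2$ on the last band. The function $K^\circ=1/u-1$ is affine in $1/r$, with positive slope $(1-p_0^\circ)/\kappa$.

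Suppose that $z$ is a unit vector with $\langle K^\circ e_z\rangle\le\eta\le1$. By (12),

$$\|\sqrt{e_z}-u\sqrt{h_p}\|_2=O(\sqrt\eta)+o(1),\qquad \bar c(1-p_0)-\langle(1-u)^2h_p\rangle=O(\sqrt\eta)+o(1).$$

The last expression on the left is affine in $p_0=z_1^2$. It vanishes at $p_0^\circ$ by (9), and it is at most $-\bar c^{\,2}\min r$ at $p_0=1$. Hence $z_1^2=q+O(\sqrt\eta)+o(1)$.

In particular, $\langle K^\circ e_z\rangle$ exceeds a positive constant when $z_1=0$. Its minimum over all unit $z$ is at most $o(1)$, by Lemma 4. Since $\langle e_z\rangle$ is bounded above and below, the Courant–Fischer theorem gives the gap. For the unit vector $z$ with $Sz$ parallel to $y_1$, we also obtain

$$z_1^2=q+o(1),\qquad \|e_z-e^\circ\|_1=o(1).$$

Consequently $\|Sz\|^2/M=\kappa+o(1)$ and $\|\Pi y_1\|^2=\varepsilon\kappa+o(1)$.

Write $S=(s,S')$ and $z=(z_1,z')$. The vector $S'^T\phi$ is standard Gaussian and independent of $(s,(I-\phi\phi^T)S')$. This pair determines $V$, hence the line of $y_1$, and hence the line of $z'$. So $\phi^TS'z'$ is bounded in probability. Since $\phi^TSz=z_1\|s\|+\phi^TS'z'$, we get $\phi_1^2=q/\kappa+o(1)$. ∎

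A general algorithm may use more than the subspace $V$. We therefore construct a random mixing matrix for which the extra information is useless. The reduction through the triangular group follows the approach of Giri, Kiefer and Stein to Hotelling's test [17]. The last step is related to the optimality of principal components under rotation-invariant priors [18].

*Lemma 6:* In the white model there is a random invertible $A$, independent of $S$, such that every unit vector $b$ computed from $SA^T$ and independent randomness satisfies

$$(b^T\phi)^2\le\big(\phi_1\,b^Ty_1\big)^2+o(1).$$

*Proof:* Let $\zeta_k$ be the first coordinate of a uniform unit vector in $\mathbb R^{M-k+1}$, independently for each $k$. For $k=n,n-1,\dots,1$, define

$$x_k=\zeta_k\Big(1-\sum_{i>k}x_i^2\Big)^{1/2}.$$

Let $O$ be an orthogonal matrix with first row $x^T/\|x\|$. Write $SO=YR$, where $Y$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Then $\phi=YRx/\|Rx\|$.

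First consider the law $\mathbb P_0$ under which $S$ is standard Gaussian. Then $Y$, $x$ and the entries of $R$ are independent. We have $R_{kk}\sim\chi_{M-k+1}$, and the $R_{ki}$ with $i>k$ are standard normal. Since $R_{kk}\zeta_k$ is standard normal, so is

$$(Rx)_k=R_{kk}\zeta_k\Big(1-\sum_{i>k}x_i^2\Big)^{1/2}+\sum_{i>k}R_{ki}x_i,$$

conditionally on the $\zeta_i$ and the rows of $R$ with index $i>k$. Thus $Rx$ is a standard Gaussian vector. Given $Y$, the vector $\phi$ is uniform on the unit sphere of $V$.

Let $\mathbb P_1$ have density proportional to $\alpha^{-M/2}$ relative to $\mathbb P_0$, where $\alpha=\phi^T\Sigma^{-1}\phi$. It differs from the true law $\mathbb P$ only in the conditional law of $\|s\|$. In particular, Lemma 5 holds under $\mathbb P_1$. Moreover,

$$\log\frac{d\mathbb P}{d\mathbb P_1}=\frac M2\log\alpha-\frac{(\alpha-1)\|s\|^2}{2}\le\frac{(\alpha-1)(M-\|s\|^2)}2 .$$

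Under $\mathbb P$, both $\|s\|^2$ and $\alpha\|s\|^2$ equal $M+O_{\mathbb P}(\sqrt M)$, so the right side is bounded in probability. Events of vanishing $\mathbb P_1$-probability thus have vanishing $\mathbb P$-probability. It suffices to work under $\mathbb P_1$.

The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. By Reiter's property [19], for each compact subset there is a random element $U$ such that $R_0U$ and $U$ are within $1/M$ in total variation for every $R_0$ in that subset. Choose a subset containing $R$ with probability at least $1-1/M$. Take $U$ independent of everything else, and set $A^T=OU$. Then $(SA^T,\phi)=(YRU,\phi)$ is within $2/M$ in total variation of $(YU,\phi)$. We may therefore assume that $b$ and $\phi$ are independent given $Y$.

Given $Y$, the vector $(\phi_k)$ has density proportional to $(\sum\mu_k\phi_k^2)^{-M/2}$ on the sphere. Integrating by parts along the rotation $\phi_1\partial_k-\phi_k\partial_1$, with test function $\phi_1\phi_k$, gives

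$$M(\mu_k-\mu_1)\,E\left[\frac{\phi_1^2\phi_k^2}{\sum_i\mu_i\phi_i^2}\,\Big|\,Y\right]=E[\phi_1^2-\phi_k^2\mid Y]\le1 .$$

The density is even in each coordinate, so cross terms vanish and

$$E\big[\phi_1^2\,(b^T\phi-\phi_1b^Ty_1)^2\mid Y\big]\le\frac{\mu_n}{M(\mu_2-\mu_1)} .$$

Lemma 5 now gives $b^T\phi=\phi_1b^Ty_1+o(1)$. ∎

*Theorem 3:* Assume 1)–3) of Section II, and let $n/N\to c\in(0,\infty)$. Then

$$\lim_{N\to\infty}\ \sup_{\text{algorithms}}\ \inf_{\text{configurations}}E\,Q(w)=q_*(c).$$

The upper bound already holds for Gaussian sources whose interferers share one suitable spectrum $g\in\mathcal C$, known to the algorithm.

*Proof:* Theorem 2 gives the lower bound. For the upper bound, choose $g$ attaining the minimum in (5) at $q_*(c)$. Take Gaussian sources, with spectrum $g$ for every interferer. Fix $q'\in(q_*(c),1)$, so that $\Gamma(q',g)<c$.

For a record of any length, let $\Omega_f$ and $\Omega_g$ be the Toeplitz covariances. An invertible transformation of the time axis turns $\Omega_g$ into $I$ and $\Omega_f$ into the diagonal matrix of eigenvalues of $\Omega_g^{-1}\Omega_f$. These lie in $[B^{-2},B^2]$. Their distribution converges to that of $f/g$, by Szegő's theorem for products and inverses of Toeplitz matrices with positive symbols and summable coefficients [20].

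Normalize these eigenvalues to have mean 1, absorbing the factor into the first column of $A$. Up to $o(1)$, this changes the accuracy by the increasing map

$$Q\mapsto\frac{\bar rQ}{\bar rQ+1-Q},\qquad \bar r=\langle f/g\rangle .$$

Let $q$ be the image of $q'$.

Append a fraction $\varepsilon$ of independent standard Gaussian source samples, mixed by the same rescaled matrix. As $\varepsilon\to0$, the right side of (16) tends to $\Gamma(q',g)<c$, by substitution in (5). For small $\varepsilon$ we can therefore choose the total length $M$ so that (16) holds and $(1-\varepsilon)M\ge N$. This is a white model, and the original $N$ observations are a function of its rows outside the appended block.

Choose $A$ by Lemma 6. For the output $w$ of any algorithm, put $z=A^Tw$ and $b=\Pi Sz/\|\Pi Sz\|$. The vector $b$ is computed from $SA^T$ and $w$. By Lemmas 5 and 6,

$$(b^T\phi)^2\le\phi_1^2\|\Pi y_1\|^2+o(1)=\varepsilon q+o(1).$$

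But $z$ is independent of the appended rows of $S$. The law of large numbers gives

$$(b^T\phi)^2=\varepsilon z_1^2/\|z\|^2+o(1).$$

Undoing the normalization, we obtain $Q(w)\le q'+o(1)$. Since $Q\le1$, some deterministic $A$ satisfies $E\,Q(w)\le q'+o(1)$. This holds for every sequence of algorithms. Let $q'\downarrow q_*(c)$. ∎

If the law of $A^Tw$ does not depend on $A$, the upper bound holds for *every* mixing matrix. This is the case for the general algorithm of [1], with any nonlinearity, when it uses sample whitening and an isotropic start.

## IV. Examples

The following values are computed from Theorem 3. No simulations are reported.

*An autoregressive source in white interference.* Let $s_1$ be AR(1) with coefficient $\rho\ne0$, and let $\mathcal C=\{1\}$. Put $\varrho=\rho^2/(1-\rho^2)$ and $k=c/(1-c)$. Then $\langle f/h\rangle=(1+4\varrho q(1-q))^{-1/2}$, and (5) gives

$$c_*=\frac{2\rho^2}{1+\rho^2},\qquad q_*(c)=\frac{4\varrho-2k}{4\varrho+k^2}\quad(c<c_*).$$

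For $\rho=1/2$, extraction requires more than 2.5 samples per sensor. With 5 samples per sensor the optimal accuracy is $40/67$.

*The hypothesis of [1].* Suppose that $s_1$ has autocorrelation $\rho$ at delay $\tau$, and that every $g\in\mathcal C$ has autocorrelation at most $\rho-d$ there, with $d>0$. For every $\kappa$,

$$d\le\langle(\kappa f-g)(\cos\tau\omega-\rho)\rangle\le2\sqrt B\,\langle(1-\kappa f/g)^2\rangle^{1/2}.$$

By (6), $c_*\ge d^2/(4B)$. A fixed autocorrelation gap thus permits extraction from a bounded number of samples per sensor, however the interfering spectra differ.

*Long records.* Expanding (5) at $q=1$ gives

$$1-q_*(c)\sim c\,\max_{g\in\mathcal C}\frac{\langle f/g\rangle}{\langle f/g\rangle\langle g/f\rangle-1}\qquad(c\to0).$$

This is the Cramér–Rao interference level for Gaussian sources [5, 6], summed over the interferers. The classical theory therefore describes the tangent of $q_*$ at $c=0$.

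## V. Conclusion

For square noiseless mixtures of the linear processes in Section II, we have found the exact minimax accuracy of extracting a source with known spectrum when sensors and samples grow proportionally. The iteration of [1], followed by the validation rule (4), approaches it without knowing the interfering spectra.

The guarantee concerns expected accuracy, and the cost of our construction grows rapidly with $L$. The upper bound is a worst-case statement. Particular non-Gaussian sources, or prior information about the mixing matrix, may allow better extraction.
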